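\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mub}{\mu_{\mathrm{bil}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Optimal Recovery Threshold of Fully Private Matrix Multiplication With Bounded Download From Any Fixed MDS Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Fully Private Matrix Multiplication (FPMM), two libraries of matrices are stored on $N$ servers with $(N,K)$ Maximum-Distance-Separable (MDS) codes. A master wants the product of one matrix from each library, and must hide the two indices from $T_{\bA}$ and $T_{\bB}$ colluding servers. We determine the optimal recovery threshold for every pair of MDS codes, linear or not, among all one-round zero-error strategies whose download is bounded independently of the inner matrix dimension and of the library sizes. The finite field and the codes are fixed, the codes act on stripes of the inner dimension, $K\geq2$ and $N\geq 2K-1$. The threshold is $\mu+\max\{T_{\bA},T_{\bB}\}$, where $\mu\geq 2K-1$ is an invariant of the codes defined through free groups. It is attained by servers that compute in finite nilpotent groups.

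For linear codes in odd characteristic $p\geq (N-1)/(K-1)$, we prove that $\mu$ is given by the classical Schur product condition, and that a threshold below $\mu$ forces a download linear in the inner dimension. Among such codes that are scalar, only generalized Reed-Solomon codes attain $\mu=2K-1$ when $N\geq 2K+1$, and generic codes have $\mu=K^2$ when $N\geq K^2$. In characteristic two the Schur product condition is not necessary: we exhibit linear MDS codes on which nonlinear responses succeed and no bilinear ones do.
\end{abstract}

\begin{IEEEkeywords}
Distributed matrix multiplication, Index privacy, MDS-coded storage, Recovery threshold, Converse bounds, Schur product.
\end{IEEEkeywords}

\section{Introduction}
Storage systems protect their data with erasure codes, and the code is usually chosen long before anyone asks to compute on the data. A computation must then work with the coded pieces as they are. It is therefore important to know what a given code permits, both in the number of servers that must respond and in the privacy that they can offer.

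We study this question for Fully Private Matrix Multiplication (FPMM) from Maximum-Distance-Separable (MDS) coded storage, a problem introduced by Zhu, Li and Li \cite{ZLL}. A library of $R$ matrices of size $\lambda\times\omega$ and a library of $V$ matrices of size $\omega\times\gamma$ are stored on $N$ servers with $(N,K)$ MDS codes. A master wants $\bA^{(\theta_{\bA})}\bB^{(\theta_{\bB})}$ from the responses of any $P$ servers. It must hide $\theta_{\bA}$ from any $T_{\bA}$ servers and $\theta_{\bB}$ from any $T_{\bB}$ servers. Write $T=\max\{T_{\bA},T_{\bB}\}$.

If the download is unrestricted, $K$ servers can send everything they store. The two strategies in \cite{ZLL} have \emph{bounded download}: the download does not grow with $\omega$, $R$ or $V$. Their smallest recovery thresholds are $4K+T_{\bA}+T_{\bB}-3$ and $3K+T-2$. The problem is posed in \cite{ZLL} for MDS codes in general, but both strategies use a matched pair of Reed-Solomon (RS) codes, and no converse is given. This leaves open how many servers are needed, whether the RS structure matters, and whether a server can do anything better than multiply its shares.

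The main contribution of this paper is to answer these questions. We fix the finite field and the two codes, which act on stripes of the inner dimension as in \cite{ZLL}, and assume $K\geq2$ and $N\geq2K-1$. Strategies have one round and no error, and are otherwise arbitrary.
\begin{itemize}
\item For every pair of MDS codes, linear or not, bounded download is possible if and only if
\[
P\geq\mu+T,
\]
where $\mu$ is a computable invariant of the codes. For every $P$, we also determine the optimal download as $\omega\to\infty$ up to a factor depending only on the codes (Theorems \ref{thm:ach} and \ref{thm:main}). Always $\mu\geq2K-1$, with equality for the codes of \cite{ZLL}.
\item For linear codes in odd characteristic $p\geq(N-1)/(K-1)$, multiplying shares already attains $\mu$. If $P<\mu$, every strategy downloads a constant fraction of the size of the smaller factor (Theorem \ref{thm:lin}). Among scalar linear codes in such characteristic, only generalized RS codes attain $\mu=2K-1$ if $N\geq2K+1$, and generic codes have $\mu=K^2$ if $N\geq K^2$ (Theorem \ref{thm:codes}).
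\item In characteristic two, there are linear MDS codes with $\mu\leq27$ for which no sum of bilinear responses gives the product, however many servers respond (Theorem \ref{thm:two}).
\end{itemize}
These results concern the number of servers and the order of the download. We do not optimize constants or server computation.

\subsection{Related Work}
\subsubsection*{Private Matrix Multiplication}
Index privacy in matrix multiplication was studied for replicated libraries in \cite{KL,CT,YA,ZL} and for coded libraries in \cite{LH,ZLL}. Without privacy, MatDot codes \cite{MatDot} have threshold $2K-1$, which is optimal among linear codes when each server returns the product of its shares \cite{YMA}. For RS storage, the achievability of $2K-1+T$ follows from star product retrieval and private polynomial computation \cite{FGHK,RK}. The Schur product condition is that of multiplicative secret sharing \cite{CDM}. Blackwell and Wootters \cite{BW} bound the bandwidth for computing one product from a single RS codeword of dimension two. Our setting has many stripes, an arbitrary MDS code, and arbitrary responses.

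\subsubsection*{Groups and Games}
The words that define $\mu$ are analogues of the refutations of XOR games in \cite{WHKN}. Braverman and Minzer \cite{BM} use the commuting value of such games to prove parallel repetition. As reported in \cite{XOR3}, their argument also gives exponential decay of the bias for binary games that have a refutation. This is related to our Lemmas \ref{lem:ellis} and \ref{lem:corr}, but we do not use it. The commutator step in Lemma \ref{lem:group} is known from the theory of subdirect products \cite{BrM}. An earlier use of infinite Ramsey theory in communication complexity is \cite{Pud}.

\subsubsection*{Uniformity Norms}
Lemma \ref{lem:corr} is a finite field relative of the decay problem in \cite{CLTT}, and is close to the true complexity problem of Gowers and Wolf \cite{GW}. For scalar forms over prime fields, Hatami and Lovett \cite{HL} give qualitative control when one tensor power is independent of the others, and Manners \cite{Man} gives polynomial bounds when all are independent. We need an exponential bound for vector-valued maps with arbitrary dependencies. Lemma \ref{lem:dil} is a relative of \cite[Theorem 1.2.1]{Man}, and lowering the order of a Gowers norm step by step follows Peluse \cite{Pel}.

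\subsubsection*{Notation}
Let $[n]=\{1,\ldots,n\}$ and $\langle a,b\rangle=\sum_j a_jb_j$. The field $\F$ has $q$ elements and characteristic $p$. We write $\Tr:\F\to\F_p$ for its trace and $\chi(x)=e^{2\pi\sqrt{-1}\,x/p}$. Expectations are uniform unless stated otherwise. A complex function is \emph{1-bounded} if its modulus is at most $1$. The semigroup of nonempty words over an alphabet $\Sigma$ is $\Sigma^+$.

\section{Problem Formulation}
\subsection{MDS-Coded Storage}
Fix $K\geq2$, $N\geq2K-1$ and $L\geq1$, and let $k=KL$. An $(N,K)$ \emph{MDS code} is a family of maps $\phi_1,\ldots,\phi_N:\F^k\to\F^L$, any $K$ of which together form a bijection. It is \emph{linear} if the maps are $\F$-linear, and \emph{scalar} if $L=1$. We fix two MDS codes $(\phi_i)$ and $(\psi_i)$.

The libraries are $\bA^{(1)},\ldots,\bA^{(R)}\in\F^{\lambda\times\omega}$ and $\bB^{(1)},\ldots,\bB^{(V)}\in\F^{\omega\times\gamma}$, where $\omega=nk$. The $\omega$ inner indices are divided into $n$ \emph{stripes} of size $k$. Server $i$ stores $\phi_i(a)$ for each stripe $a$ of each row of each $\bA^{(r)}$. It also stores $\psi_i(b)$ for each stripe $b$ of each column of each $\bB^{(v)}$. The storage in \cite{ZLL} is the scalar case
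\begin{equation}\label{eq:RS}
\phi_i(a)=\sum_{j=1}^Ka_j\alpha_i^{j-1},\qquad \psi_i(b)=\sum_{j=1}^Kb_j\alpha_i^{K-j},
\end{equation}
with distinct $\alpha_1,\ldots,\alpha_N\in\F$.

\subsection{Fully Private Matrix Multiplication}
A strategy has three phases.
\begin{itemize}
\item \textbf{Sharing:} From $(\theta_{\bA},\theta_{\bB})$ and private randomness with finite range, the master forms one query for each server. As in the baseline strategy of \cite{ZLL}, a query may depend on both indices. Its length is not restricted.
\item \textbf{Computation:} Server $i$ returns $D_i$ symbols of $\F$, which are an arbitrary function of its query and its storage.
\item \textbf{Reconstruction:} The master applies an arbitrary function to the responses of $P$ servers, the indices and its randomness.
\end{itemize}
It must satisfy two constraints.
\begin{itemize}
\item \textbf{Privacy Constraint:} For each $\theta_{\bB}$, the joint distribution of the queries of any set of at most $T_{\bA}$ servers does not depend on $\theta_{\bA}$. The same holds with $\bA$ and $\bB$ exchanged.
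\item \textbf{Correctness Constraint:} For all libraries, all indices and every set of $P$ servers, the output is $\bA^{(\theta_{\bA})}\bB^{(\theta_{\bB})}$ with probability one.
\end{itemize}

Performance is measured by the recovery threshold $P\in[N]$ and the download cost $D=\max_{|\mathcal P|=P}D_{\mathcal P}$, where $D_{\mathcal P}=\sum_{i\in\mathcal P}D_i$. The least possible $D$ is nondecreasing in $n$, because the servers can append the encodings of zero stripes. Let $D^*(P)$ be its limit as $n\to\infty$, which may be infinite. We say that \emph{bounded download} is possible if $D^*(P)$ has a finite bound independent of $R$ and $V$.

\section{Computation Strategy for FPMM}
In this section we define $\mu$ and construct a strategy for every pair of MDS codes.

\subsection{Multiplicative Sets of Servers}
For a finite alphabet $\Sigma$ with a distinguished letter, let $\mathsf F(\Sigma)$ be the free group on the other letters. The distinguished letter stands for the identity.

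Take $\Sigma=\F^k\times\F^k$ with distinguished letter $o=(0,0)$, and put
\[
\pi_i(a,b)=(\phi_i(a),\psi_i(b)),\qquad f(a,b)=\langle a,b\rangle .
\]
Let $\Sigma_i=\pi_i(\Sigma)$, with distinguished letter $\pi_i(o)$. These maps extend to group homomorphisms $\pi_i:\mathsf F(\Sigma)\to\mathsf F(\Sigma_i)$ and $f:\mathsf F(\Sigma)\to(\F,+)$, and likewise to semigroup homomorphisms on $\Sigma^+$. A row of $\bA^{(r)}$ and a column of $\bB^{(v)}$ form a word $w$ of $n$ letters. Server $i$ knows $\pi_i(w)$, and the corresponding entry of the product is $f(w)$.

\begin{Definition}[Multiplicative Sets]
A set $\cG\subseteq[N]$ is \emph{multiplicative} if $f(w)=0$ for every $w\in\mathsf F(\Sigma)$ such that $\pi_i(w)=1$ for all $i\in\cG$. For linear codes, $\cG$ is \emph{bilinearly multiplicative} if there are $\F$-bilinear forms $B_i$ with
\begin{equation}\label{eq:schur}
\langle a,b\rangle=\sum_{i\in\cG}B_i(\phi_i(a),\psi_i(b))\quad\text{for all }a,b\in\F^k.
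\end{equation}
Let $\mu$ (resp. $\mub$) be the least $m\leq N$ such that every set of $m$ servers is multiplicative (resp. bilinearly multiplicative), or $\infty$ if there is no such $m$.
\end{Definition}

Both properties pass to supersets. Identity \eqref{eq:schur} is the Schur product condition. It writes $f$ as a sum of homomorphisms that factor through the $\pi_i$, so $\mu\leq\mub$.

\begin{Example}\label{ex:RS}
For \eqref{eq:RS}, $\phi_i(a)\psi_i(b)$ is the value at $\alpha_i$ of a polynomial of degree at most $2K-2$, whose coefficient of $x^{K-1}$ is $\langle a,b\rangle$. Interpolation gives $\mub\leq2K-1$.
\end{Example}

\begin{Lemma}\label{lem:2K}
Every pair of MDS codes has $\mu\geq2K-1$.
\end{Lemma}
\begin{IEEEproof}
Take disjoint sets $\mathcal K_1$ and $\mathcal K$ of $K-1$ and $K$ servers. Choose $a\neq a'$ with $\phi_i(a)=\phi_i(a')$ on $\mathcal K_1$. The function $b\mapsto\langle a-a',b\rangle$ is not constant, and $b\mapsto(\psi_i(b))_{i\in\mathcal K}$ is a bijection. Changing one of these $K$ coordinates at a time, we find $b,b'$ whose encodings agree on a set $\mathcal K_2\subset\mathcal K$ of size $K-1$ and for which $\langle a-a',b-b'\rangle\neq0$. The word
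\[
w=(a,b)\,(a',b)^{-1}\,(a',b')\,(a,b')^{-1}
\]
has $\pi_i(w)=1$ on $\mathcal K_1\cup\mathcal K_2$, and $f(w)=\langle a-a',b-b'\rangle$.
\end{IEEEproof}

\subsection{General Construction}
The element $\pi_i(w)$ is too long to send. We show that a finite quotient retains what is needed.

\begin{Lemma}\label{lem:group}
Suppose $\mu\leq N$. There are finite nilpotent groups $\mathsf G_i$ and homomorphisms $\rho_i:\mathsf F(\Sigma_i)\to\mathsf G_i$ such that, for every set $\cG$ of $\mu$ servers, $f(w)$ is a function of $(\rho_i\pi_i(w))_{i\in\cG}$ on $\mathsf F(\Sigma)$.
\end{Lemma}
\begin{IEEEproof}
It suffices to treat one $\cG$, since we can then take direct products over all $\cG$. Let $\mathsf F_i=\mathsf F(\Sigma_i)$ and $\pi=(\pi_i)_{i\in\cG}$. Consider the subgroups
\[
\mathsf H_0=\pi(\ker f)\;\leq\;\mathsf H=\pi(\mathsf F(\Sigma))\;\leq\;\prod_{i\in\cG}\mathsf F_i .
\]
The index of $\mathsf H_0$ in $\mathsf H$ is at most $q$.

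Since $K\geq2$, the map $(\pi_i,\pi_j):\Sigma\to\Sigma_i\times\Sigma_j$ is onto for $i\neq j$. Hence $\pi_i(\ker\pi_j)=\mathsf F_i$. Fix $i\in\cG$ and list the other members as $j_1,\ldots,j_{\mu-1}$. Given $x_1,\ldots,x_\mu\in\mathsf F_i$, choose $w_l$ with $\pi_i(w_l)=x_l$, taking $w_l\in\ker\pi_{j_l}$ for $l<\mu$. The iterated commutator $[w_1,\ldots,w_\mu]$ lies in every $\ker\pi_{j_l}$. It also lies in $\ker f$, since $\mu\geq2$. Thus $\mathsf H_0$ contains all $\mu$-fold commutators of each factor $\mathsf F_i$. These generate a normal subgroup of $\prod\mathsf F_i$ whose quotient is finitely generated and nilpotent.

By Mal'cev's theorem \cite[Section 5.4]{Rob}, every subgroup of a finitely generated nilpotent group is an intersection of subgroups of finite index. Separating $\mathsf H_0$ from representatives of its other cosets in $\mathsf H$, we obtain a subgroup $\mathsf J$ of finite index in $\prod\mathsf F_i$ with $\mathsf J\cap\mathsf H=\mathsf H_0$. Let $\mathsf M$ be the normal core of $\mathsf J$, and let $\rho_i$ be the quotient map onto $\mathsf G_i=\mathsf F_i/(\mathsf F_i\cap\mathsf M)$. This group is finite and nilpotent.

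If $\rho_i\pi_i(w)=1$ for all $i\in\cG$, then $\pi(w)\in\mathsf J\cap\mathsf H=\mathsf H_0$. So $\pi(w)=\pi(w')$ for some $w'\in\ker f$, and multiplicativity gives $f(w)=0$. Therefore $f$ factors through $(\rho_i\pi_i)_{i\in\cG}$.
\end{IEEEproof}

Let $P\geq\mu$ and $t=P-\mu$. The following \emph{run} retrieves the product with index pair $(r_0,v_0)$, using replicated secret sharing \cite{ISN}.

The master draws matrices $z_{\cT}\in\F_p^{R\times V}$, one for each set $\cT$ of $t$ servers. They are uniform subject to their sum being the indicator matrix of $(r_0,v_0)$. Server $i$ receives every $z_{\cT}$ with $i\notin\cT$.

Fix one of the $\lambda\gamma$ output positions, and let $w_{r,v}$ be the word for this position in $\bA^{(r)}\bB^{(v)}$. Read the entries of $z_{\cT}$ as integers in $\{0,\ldots,p-1\}$ and put
\[
w_{\cT}=\prod_{(r,v)}w_{r,v}^{\,z_{\cT}(r,v)},
\]
with the factors in lexicographic order. Server $i$ computes $\rho_i\pi_i(w_{\cT})$ from its storage and returns it, for each position and each $\cT\not\ni i$.

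Among any $P$ servers, at least $\mu$ lie outside a given $\cT$. By Lemma \ref{lem:group}, the master obtains $f(w_{\cT})=\sum_{r,v}z_{\cT}(r,v)f(w_{r,v})$. The sum over $\cT$ is the desired entry $f(w_{r_0,v_0})$.

The full strategy performs independent runs in parallel, one for each pair in $\mathcal R\times\mathcal V$. Here $\mathcal R=\{\theta_{\bA}\}$ if $t\geq T_{\bA}$ and $\mathcal R=[R]$ otherwise, and $\mathcal V$ is defined likewise. Their sizes are
\begin{equation}\label{eq:RV}
R_P=\begin{cases}1,&P\geq\mu+T_{\bA},\\ R,&\text{otherwise},\end{cases}
\qquad
V_P=\begin{cases}1,&P\geq\mu+T_{\bB},\\ V,&\text{otherwise}.\end{cases}
\end{equation}

\subsection{Privacy and Complexity Analyses}
\begin{Theorem}\label{thm:ach}
For every pair of MDS codes and every $P\geq\mu$, the strategy above is private and correct. It has $D\leq C R_PV_P\lambda\gamma$, where $C$ depends only on the codes.
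\end{Theorem}
\begin{IEEEproof}
Correctness was shown above. If $t\geq T_{\bA}$, any $T_{\bA}$ servers miss at least one share in each run, so they see independent uniform matrices. If $t<T_{\bA}$, the queries do not depend on $\theta_{\bA}$ at all. The same applies to $\theta_{\bB}$. In each run, server $i$ returns $\binom{N-1}{t}\lambda\gamma$ elements of $\mathsf G_i$. Hence we may take $C=N2^N\max_i\lceil\log_q|\mathsf G_i|\rceil$.
\end{IEEEproof}

\begin{Remark}
The invariant $\mu$ is computable. A word certifies that a set is not multiplicative, and the finite groups from the proof of Lemma \ref{lem:group} certify that it is. One can search for both certificates in parallel.
\end{Remark}

\section{Converse for Arbitrary Strategies}
In this section we show that Theorem \ref{thm:ach} is tight up to its constant.

\subsection{Using the Privacy Constraint}
\begin{Lemma}\label{lem:red}
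Consider any strategy, and disjoint sets $\cG,\cT$ with $|\cG|+|\cT|=P$. Let $R'\in\{1,R\}$ and $V'\in\{1,V\}$, where $R'=1$ if $|\cT|>T_{\bA}$ and $V'=1$ if $|\cT|>T_{\bB}$. Let $\widehat\bA$ stack $\bA^{(1)},\ldots,\bA^{(R')}$ vertically, let $\widehat\bB=[\bB^{(1)}\cdots\bB^{(V')}]$, and set the other matrices to zero.

Then each server $i\in\cG$ has a function $Y_i$ of its storage, with $R'V'D_i$ output symbols, such that each value of $(Y_i)_{i\in\cG}$ occurs with at most $q^{D_{\cT}}$ values of $\widehat\bA\widehat\bB$.
\end{Lemma}
\begin{IEEEproof}
By privacy, the queries of $\cT$ have the same distribution for all index pairs in $[R']\times[V']$. Fix a value of these queries with positive probability. For each pair, fix a value of the master's randomness that produces it. Let $Y_i$ list the $R'V'$ resulting responses of server $i$. The servers in $\cT$ give the same response in all these executions. That one response and $(Y_i)_{i\in\cG}$ determine all blocks of $\widehat\bA\widehat\bB$.
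\end{IEEEproof}

\subsection{Responses of Bounded Length}
The next lemma shows that arbitrary functions with finite range cannot detect a word that is trivial in each server's free group.

\begin{Lemma}\label{lem:ellis}
Let $\Sigma$ be any finite alphabet with distinguished letter $o$. Let $\pi_i:\Sigma\to\Sigma_i$, $i\in\cG$, be surjections, and let $f$ map $\Sigma$ to a finite abelian group, with $f(o)=0$. Define
\[
\mathcal A=\{f(w):w\in\mathsf F(\Sigma),\ \pi_i(w)=1\text{ for all }i\in\cG\}.
\]
For any functions $Y_i$ on $\Sigma_i^+$ with finite ranges, there are values $(y_i)_{i\in\cG}$ with the following property. Every element of $\mathcal A$ equals $f(x)$ for some $x\in\Sigma^+$ such that $Y_i(\pi_i(x))=y_i$ for all $i\in\cG$.
\end{Lemma}
\begin{IEEEproof}
We use these standard facts about the Stone-\v{C}ech compactification $\beta S$ of a discrete semigroup $S$ \cite[Chapters 1--4]{HS}.
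\begin{itemize}
\item $\beta S$ is a semigroup containing $S$ as a dense subsemigroup. It has an idempotent $e$ such that $e(\beta S)e$ is a group.
\item Every map $S\to S'$ has a unique continuous extension $\beta S\to\beta S'$, which is a homomorphism if the map is.
\item If $S'$ is finite, the extension takes only values taken by the original map.
\end{itemize}
Take $S=\Sigma^+$, and denote extensions by bars. Define a homomorphism $\eta$ from $\mathsf F(\Sigma)$ to the group $\mathsf E=e(\beta S)e$ by
\[
\eta(\sigma)=(e\sigma e)(eoe)^{-1},\qquad\sigma\in\Sigma .
\]
As $e$ is idempotent, $\bar f(e)=0$, and so $\bar f\circ\eta=f$. With $e_i=\bar\pi_i(e)$, we have in the group $\bar\pi_i(\mathsf E)$
\[
\bar\pi_i(\eta(\sigma))=(e_i\pi_i(\sigma)e_i)(e_i\pi_i(o)e_i)^{-1}.
\]
This depends only on $\pi_i(\sigma)$, and is the identity when $\pi_i(\sigma)=\pi_i(o)$. Hence $\bar\pi_i\circ\eta$ factors through $\pi_i:\mathsf F(\Sigma)\to\mathsf F(\Sigma_i)$.

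Put $y_i=\bar Y_i(e_i)$. If $\pi_i(w)=1$ for all $i\in\cG$, then $\bar\pi_i(\eta(w))=e_i$ for all $i\in\cG$. The extension of the map $x\mapsto((Y_i(\pi_i(x)))_i,f(x))$ therefore takes the value $((y_i)_i,f(w))$ at $\eta(w)$. This map has finite range, so it takes the same value at some $x\in\Sigma^+$.
\end{IEEEproof}

\subsection{The Optimal Recovery Threshold}
\begin{Theorem}\label{thm:main}
Fix any finite field and any pair of $(N,K)$ MDS codes with $K\geq2$ and $N\geq2K-1$. If $P<\mu$, then $D^*(P)=\infty$. If $P\geq\mu$, then
\[
(\log_qp)\,R_PV_P\lambda\gamma\;\leq\;D^*(P)\;\leq\;C\,R_PV_P\lambda\gamma,
\]
with $R_P,V_P$ as in \eqref{eq:RV} and $C$ depending only on the codes. In particular, bounded download is possible if and only if $P\geq\mu+\max\{T_{\bA},T_{\bB}\}$.
\end{Theorem}
\begin{IEEEproof}
The upper bound is Theorem \ref{thm:ach}. For the lower bounds, suppose that for every $n$ there is a strategy with download at most $D<\infty$.

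If $P<\mu$, let $\cG$ be a non-multiplicative set of size $P$, and let $\cT=\emptyset$ and $R'=V'=1$. If $P\geq\mu$, let $\cG$ be a non-multiplicative set of size $\mu-1$, let $\cT$ consist of $P-\mu+1$ other servers, and let $(R',V')=(R_P,V_P)$. In both cases $\cG$ is nonempty and Lemma \ref{lem:red} applies.

Put $\lambda'=R'\lambda$ and $\gamma'=V'\gamma$. View $(\widehat\bA,\widehat\bB)$ as a word of length $n$ over $\widehat\Sigma=\F^{\lambda'\times k}\times\F^{k\times\gamma'}$. Let $\widehat\pi_i$ encode a letter for server $i$, and let $\widehat f$ multiply its two components.

For each $n$, form the table that lists the values of $\widehat\bA\widehat\bB$ occurring with each value of $(Y_i)_{i\in\cG}$. Only finitely many tables are possible. Append the table for length $n$ to the output of each $Y_i$. We obtain functions with finite ranges on words of all lengths. Each joint value of these functions occurs with at most $q^D$ values of $\widehat f$, and with at most one if $\cT=\emptyset$.

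Choose $w\in\mathsf F(\Sigma)$ with $f(w)\neq0$ and $\pi_i(w)=1$ on $\cG$. For $(x,y)\in[\lambda']\times[\gamma']$, embed $\Sigma$ in $\widehat\Sigma$ by placing $a$ in row $x$, $b$ in column $y$, and zeros elsewhere. The image of $w$ is killed by every $\widehat\pi_i$ with $i\in\cG$. Its value under $\widehat f$ has $f(w)$ in position $(x,y)$ and zeros elsewhere. So the group $\mathcal A$ of Lemma \ref{lem:ellis} has at least $p^{\lambda'\gamma'}$ elements, and they all occur with one joint value of the $Y_i$. This is a contradiction if $P<\mu$, and otherwise gives $q^D\geq p^{\lambda'\gamma'}$.
\end{IEEEproof}

\section{Linear Storage in Large Characteristic}
In this section we identify $\mu$ and make the converse quantitative. We assume throughout the section that
\begin{equation}\label{eq:H}
\text{both codes are linear, $p$ is odd, and } N-1\leq p(K-1).
\end{equation}
The last inequality holds for every scalar linear MDS code over a prime field, by the standard bound $N\leq q+K-1$.

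\subsection{Lowering the Order of a Gowers Norm}
For a function $u$ on a finite $\F_p$-vector space $X$, let $\Delta_hu(x)=u(x+h)\overline{u(x)}$. The Gowers norms are defined by $\|u\|_{U^s}^{2^s}=\E_{x,h_1,\ldots,h_s}\Delta_{h_1}\cdots\Delta_{h_s}u(x)$. They satisfy the triangle inequality \cite[Chapter 11]{TV}. We use two further known facts.

First, let $H_1,\ldots,H_m$ be subspaces of $X$, and let $g_l$ be 1-bounded and invariant under translation by $H_l$. Applying the Cauchy-Schwarz inequality once for each $l$ gives
\begin{equation}\label{eq:CS}
\Big|\E_x\,u(x)\prod_{l=1}^m g_l(x)\Big|^{2^m}\leq\E_{x\in X,\,h_l\in H_l}\Delta_{h_1}\cdots\Delta_{h_m}u(x).
\end{equation}
The second fact is the polynomial inverse theorem of Gowers, Green, Manners and Tao.

\begin{Lemma}[Corollary 1.2 in \cite{GGMT}]\label{lem:inv}
Let $p$ be odd. If $u$ is 1-bounded and $\|u\|_{U^3}\geq\epsilon>0$, then $|\E\,u\,\chi(\Pi)|\geq(\epsilon/2)^{C_p}$ for some polynomial $\Pi:X\to\F_p$ of degree at most two. The constant $C_p$ depends only on $p$.
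\end{Lemma}

Inequality \eqref{eq:CS} will give control by a Gowers norm of high order. The next lemma lets us descend to $U^3$. The idea is that $\Pi(\tau x)-\sum_{r=1}^{\tau^s}\Pi(x+y_r)$ has degree less than $s$ whenever $\Pi$ has degree $s$.

\begin{Lemma}\label{lem:dil}
Let $u$ be 1-bounded, $s\geq1$, $\tau\in[p-1]$ and $M=\tau^s$. There are $y_1,\ldots,y_M\in X$ such that $u'(x)=u(\tau x)\prod_{r=1}^M\overline{u(x+y_r)}$ satisfies $\|u'\|_{U^s}\geq\|u\|_{U^{s+1}}^{2M}$.
\end{Lemma}
\begin{IEEEproof}
Let $\Phi(h_1,\ldots,h_s)=\E_x\Delta_{h_1}\cdots\Delta_{h_s}u(x)$. For $0\leq j\leq s$, define
\[
\Phi_j(h)=\Phi(\tau h_1,\ldots,\tau h_j,h_{j+1},\ldots,h_s),\qquad
I_j=\E_h\,\Phi_s(h)\,\overline{\Phi_j(h)}^{\,\tau^{s-j}}.
\]
Then $I_s=\E|\Phi|^2=\|u\|_{U^{s+1}}^{2^{s+1}}$. Also $I_0$ is the average of $\|u'\|_{U^s}^{2^s}$ over independent uniform $y_1,\ldots,y_M$. It therefore suffices to prove $I_{j-1}\geq I_j^\tau\geq0$ for $j\in[s]$.

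Fix all variables except $h_j$. As a function of $h_j$, $\Phi$ is the autocorrelation of a 1-bounded function. So its Fourier coefficients are nonnegative and sum to at most one. Products and dilations preserve this property. Hence
\[
\Phi_s=\sum_\xi\alpha(\xi)\chi(\xi\cdot h_j),\qquad
\Phi_{j-1}^{\tau^{s-j}}=\sum_\xi\beta(\xi)\chi(\xi\cdot h_j),
\]
with $\alpha,\beta\geq0$ and $\sum_\xi\alpha(\xi)\leq1$. Since $\Phi_j$ is $\Phi_{j-1}$ with $h_j$ replaced by $\tau h_j$, the average over $h_j$ in $I_j$ is $\sum_\xi\alpha(\tau\xi)\beta(\xi)$. The average over $h_j$ in $I_{j-1}$ is
\[
\sum_{\xi_1,\ldots,\xi_\tau}\alpha(\xi_1+\cdots+\xi_\tau)\prod_{l=1}^\tau\beta(\xi_l)
\geq\sum_\xi\alpha(\tau\xi)\beta(\xi)^\tau
\geq\Big(\sum_\xi\alpha(\tau\xi)\beta(\xi)\Big)^\tau .
\]
The first step keeps the diagonal terms, and the second is H\"older's inequality. Averaging over the other variables and applying Jensen's inequality completes the proof.
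\end{IEEEproof}

\subsection{A Correlation Bound}
Regard $X=\Sigma^n$ as an $\F_p$-vector space. The storage maps $\pi_i:X\to\Sigma_i^n$ are linear, and any $K$ of them together form a bijection. The function $\Tr f$ is a quadratic form on $X$.

\begin{Lemma}\label{lem:corr}
Under \eqref{eq:H}, there is $c=c(q,N,K,L)>0$ with the following property. If $\cG$ is not bilinearly multiplicative, then for all $n$ and all 1-bounded functions $u_i$,
\[
\Big|\E_{z\in X}\,\chi(\Tr f(z))\prod_{i\in\cG}u_i(\pi_i(z))\Big|\leq q^{-cnk}.
\]
\end{Lemma}
\begin{IEEEproof}
We remove the servers one at a time. Suppose that $\Pi$ is a polynomial of degree at most two on $X$, and that $|\E\,\chi(\Pi)\prod_{j\in\mathcal J}u_j\circ\pi_j|\geq\delta>0$ for some $\mathcal J\subseteq\cG$. Fix $i\in\mathcal J$. Call a function \emph{admissible} if it has the form
\[
g=\chi(\Pi')\prod_{j\in\mathcal J\setminus\{i\}}u_j'\circ\pi_j,
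\]
where the $u'_j$ are 1-bounded and $\Pi'-\kappa\Pi$ is affine for some $\kappa\in\F_p^*$. Put $W_g(x)=\E[g(z)\mid\pi_i(z)=x]$.

\emph{Step 1: a large norm of order $p$.} For $g=\chi(\Pi)\prod_{j\neq i}u_j\circ\pi_j$, the Cauchy-Schwarz inequality gives
\[
\delta^2\leq\E|W_g|^2=\E\,g\cdot\overline{W_g\circ\pi_i}.
\]
By \eqref{eq:H}, we can split $\mathcal J\setminus\{i\}$ into $p$ parts of size at most $K-1$, some possibly empty. Let $H_l$ be the common kernel of the maps $\pi_j$ in part $l$. By the MDS property, $\pi_i$ maps each $H_l$ onto $\Sigma_i^n$. Apply \eqref{eq:CS} with $m=p$ and $u=\chi(\Pi)\overline{W_g\circ\pi_i}$. As $p\geq3$, the differences remove $\chi(\Pi)$. We obtain $\|W_g\|_{U^p}\geq\delta^2$.

\emph{Step 2: descent to order three.} Let $g$ be admissible and $3\leq s\leq p-1$. Since $1\leq s-2<p-1$, some $\tau\in[p-1]$ has $\tau^s\neq\tau^2$ in $\F_p$. Put $M=\tau^s$. For all $z_1,\ldots,z_M\in X$, the function
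\[
g'(z)=g(\tau z)\prod_{r=1}^M\overline{g(z+z_r)}
\]
is admissible, because its multiplier is $\kappa(\tau^2-\tau^s)\neq0$. Choose $y_1,\ldots,y_M$ for $W_g$ by Lemma \ref{lem:dil}. If the $z_r$ are independent and uniform on the fibers $\pi_i^{-1}(y_r)$, the average of $W_{g'}(x)$ is $W_g(\tau x)\prod_r\overline{W_g(x+y_r)}$. By the triangle inequality, some choice of the $z_r$ gives
\[
\|W_{g'}\|_{U^s}\geq\|W_g\|_{U^{s+1}}^{2M}.
\]
Applying this for $s=p-1,\ldots,3$ yields an admissible $g$ with $\|W_g\|_{U^3}\geq\delta^{C_1}$, where $C_1$ depends only on $p$.

\emph{Step 3: removal of server $i$.} By Lemma \ref{lem:inv}, there is a polynomial $\Pi_i$ of degree at most two with $|\E\,g\,\chi(\Pi_i\circ\pi_i)|\geq(\delta/2)^{C_2}$, where $C_2$ depends only on $p$. This is the initial situation, with $\mathcal J\setminus\{i\}$ in place of $\mathcal J$ and $\Pi'+\Pi_i\circ\pi_i$ in place of $\Pi$.

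Now let $\delta>0$ be the correlation in the statement, and remove all of $\cG$. We obtain a polynomial $\Pi^*$ with $|\E\chi(\Pi^*)|\geq(\delta/2)^{C_3}$, where $C_3=C_3(p,N)$. Its quadratic part is
\[
Q^*=\kappa\Tr f+\sum_{i\in\cG}Q_i\circ\pi_i
\]
for some $\kappa\in\F_p^*$ and quadratic forms $Q_i$. The Gauss sum bound gives $(\delta/2)^{C_3}\leq p^{-\operatorname{rank}(Q^*)/2}$.

\emph{Step 4: the rank of $Q^*$.} Call an $\F_p$-bilinear form on $\F^k\times\F^k$ \emph{local} if it equals $\sum_{i\in\cG}\beta_i(\phi_i(a),\psi_i(b))$ for some $\F_p$-bilinear forms $\beta_i$.

We claim that $\beta_0(a,b)=\Tr\langle a,b\rangle$ is not local. Otherwise, replace $\beta_i(x,y)$ by $-\sum_{\xi\in\F^*}\beta_i(\xi x,\xi^{-1}y)$. This preserves the identity, since $q-1=-1$ in $\F_p$, and it ensures $\beta_i(\xi x,y)=\beta_i(x,\xi y)$. Define $B_i$ by $\Tr(\xi B_i(x,y))=\beta_i(\xi x,y)$ for all $\xi\in\F$. The $B_i$ are $\F$-bilinear and satisfy \eqref{eq:schur}, which is a contradiction.

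Hence some linear functional $\ell$ on bilinear forms vanishes on the local ones and has $\ell(\kappa\beta_0)=1$. Write $z=(\mathbf a,\mathbf b)$, separating the two factors. The bilinear form $Q^*(\mathbf a,\mathbf b)-Q^*(\mathbf a,0)-Q^*(0,\mathbf b)$ has rank at most $\operatorname{rank}(Q^*)$. Its matrix consists of $n\times n$ blocks of order $k'=k\log_pq$, indexed by pairs of stripes. Off-diagonal blocks are local, and diagonal blocks differ from $\kappa\beta_0$ by local forms. Applying $\ell$ to every block expresses the $n\times n$ identity matrix as a linear combination of $k'^2$ submatrices. Thus $\operatorname{rank}(Q^*)\geq n/k'^2$.

It follows that $\delta\leq2q^{-cnk}$ for a suitable $c>0$. Applying this to $mn$ stripes and the $m$-fold tensor powers of the $u_i$ gives $\delta^m\leq2q^{-cmnk}$. Letting $m\to\infty$ removes the factor two.
\end{IEEEproof}

\subsection{Download Analysis}
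\begin{Theorem}\label{thm:lin}
Under \eqref{eq:H}, we have $\mu=\mub$. Moreover, with $c$ as in Lemma \ref{lem:corr}, every strategy satisfies the following.
\begin{enumerate}
\item If $P<\mu$, then $D\geq c\,\omega\min\{\lambda,\gamma\}$.
\item If $P\geq\mu$ and $c\,\omega\geq R_PV_P(R_P\lambda+V_P\gamma+1)$, then $D\geq R_PV_P\lambda\gamma-1$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem:red} with a set $\cG$ that is not bilinearly multiplicative, and put $\lambda'=R'\lambda$ and $\gamma'=V'\gamma$. Let $\widehat\bA,\widehat\bB$ be uniform, and condition on the most likely value of $(Y_i)_{i\in\cG}$. This event has probability at least $q^{-R'V'D_{\cG}}$. Its indicator is a product of 1-bounded functions, one of each server's storage. The conditional distribution $\nu$ of $\widehat\bA\widehat\bB$ is supported on at most $q^{D_{\cT}}$ points.

For $\Gamma\in\F^{\lambda'\times\gamma'}$ of rank $r$, let $\widehat\nu(\Gamma)=\E_{\mathbf C\sim\nu}\chi(\Tr\langle\Gamma,\mathbf C\rangle)$. Invertible row operations on $\widehat\bA$ and column operations on $\widehat\bB$ commute with the encoding. They turn $\langle\Gamma,\widehat\bA\widehat\bB\rangle$ into a sum of $r$ diagonal entries, which is an inner product with $rn$ stripes. Fixing the other rows and columns and applying Lemma \ref{lem:corr}, we get
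\begin{equation}\label{eq:fourier}
|\widehat\nu(\Gamma)|\leq q^{R'V'D_{\cG}-c\omega r}.
\end{equation}

If $P<\mub$, take $|\cG|=P$, $\cT=\emptyset$ and $R'=V'=1$. Then $\nu$ is a point mass, and \eqref{eq:fourier} with $r=\min\{\lambda,\gamma\}$ gives $D\geq c\omega\min\{\lambda,\gamma\}$. By Theorem \ref{thm:ach}, this forces $P<\mu$. Hence $\mu=\mub$, and the first bound is proved.

If $P\geq\mu$, take $|\cG|=\mu-1$, $|\cT|=P-\mu+1$ and $(R',V')=(R_P,V_P)$. By \eqref{eq:fourier} and the assumption on $\omega$,
\[
|\widehat\nu(\Gamma)|^2\leq|\widehat\nu(\Gamma)|^{1/(R'V')}\leq q^{D_{\cG}-r(\lambda'+\gamma'+1)}.
\]
There are at most $q^{r(\lambda'+\gamma')}$ matrices of rank $r$. Parseval's identity now gives
\[
q^{\lambda'\gamma'-D_{\cT}}\leq q^{\lambda'\gamma'}\sum_{\mathbf C}\nu(\mathbf C)^2=\sum_\Gamma|\widehat\nu(\Gamma)|^2\leq q^{D_{\cG}}\sum_{r\geq0}q^{-r}\leq q^{D_{\cG}+1}.
\]
The second bound follows from $D\geq D_{\cG}+D_{\cT}$.
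\end{IEEEproof}

\section{A Nonlinear Strategy in Characteristic Two}
In this section we show that $\mu=\mub$ can fail for linear codes without an assumption on the characteristic. So $\mu$ cannot be replaced by $\mub$ in Theorem \ref{thm:main}.

\begin{Theorem}\label{thm:two}
For every $N\geq27$, there are a finite field of characteristic two and a pair of scalar linear $(N,3)$ MDS codes over it with $\mu\leq27$ and $\mub=\infty$.
\end{Theorem}
\begin{IEEEproof}
\emph{Storage.} Over the algebraic closure of $\F_2$, consider the irreducible quadric $\mathcal X$ of pairs $(x,y)$ of three-dimensional vectors with $\langle x,y\rangle=0$. A form of bidegree $(2,2)$ vanishes on $\mathcal X$ exactly when it is a multiple of $\langle x,y\rangle$. These forms therefore give a space of functions on $\mathcal X$ of dimension $36-9=27$.

Choose $N$ points $(x_i,y_i)\in\mathcal X$ such that any $27$ of them determine such a function, any three $x_i$ are independent, and any three $y_i$ are independent. Each requirement defines a nonempty Zariski-open subset of the irreducible variety $\mathcal X^N$, so they can be met together. Let $\F$ be a finite field containing all coordinates. Set $\phi_i(a)=\langle x_i,a\rangle$ and $\psi_i(b)=\langle y_i,b\rangle$.

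Condition \eqref{eq:schur} would write the identity matrix $\mathbf I_3$ as a linear combination of the matrices $x_iy_i^{\mathsf T}$. These have trace $0$, whereas $\mathbf I_3$ has trace $1$. So $\mub=\infty$.

\emph{Computation.} For stripes $(a_1,b_1),\ldots,(a_n,b_n)$, let $\mathbf M=\sum_ta_tb_t^{\mathsf T}$. The desired inner product is the trace of $\mathbf M$. Put $s_t(x,y)=\langle x,a_t\rangle\langle y,b_t\rangle$ and
\[
S_1=\sum_ts_t=x^{\mathsf T}\mathbf My,\qquad S_2=\sum_{t<t'}s_ts_{t'}.
\]
Server $i$ returns the two symbols $S_1(x_i,y_i)$ and $S_2(x_i,y_i)$.

\emph{Reconstruction.} Any $27$ responses determine $S_2$ modulo $\langle x,y\rangle$. They also determine $S_1$ modulo $\langle x,y\rangle$, as one sees by multiplying $S_1$ by a fixed bilinear form that does not vanish on all of $\mathcal X$. The master thus knows a matrix $\mathbf M+\xi\mathbf I_3$, with $\xi$ unknown.

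For a form of bidegree $(2,2)$, let $\Lambda$ be the sum of its three coefficients of $x^{(j)}x^{(l)}y^{(j)}y^{(l)}$ with $j<l$, where superscripts denote coordinates. For any matrix $\mathbf H$,
\[
\Lambda(\langle x,y\rangle\,x^{\mathsf T}\mathbf Hy)=\sum_{j<l}(\mathbf H_{jj}+\mathbf H_{ll})=0.
\]
So the master knows $\Lambda(S_2)$. By the Cauchy-Binet formula in characteristic two, $\Lambda(S_2)$ equals $e_2(\mathbf M)$, the sum of the principal $2\times2$ minors of $\mathbf M$. Finally,
\[
e_2(\mathbf M+\xi\mathbf I_3)=e_2(\mathbf M)+2\xi\operatorname{tr}\mathbf M+3\xi^2=e_2(\mathbf M)+\xi^2 .
\]
This determines $\xi$, and hence $\mathbf M$ and its trace. The decoder does not depend on $n$, so Lemma \ref{lem:ellis} shows that every set of $27$ servers is multiplicative.
\end{IEEEproof}

\section{Evaluations and Comparisons with Related Works}
\subsection{Comparison of Storage Codes}
\begin{Theorem}\label{thm:codes}
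Over every finite field, the RS codes \eqref{eq:RS} have $\mu=2K-1$, and no pair of MDS codes has a smaller $\mu$. For scalar codes satisfying \eqref{eq:H}, the following also hold.
\begin{enumerate}
\item If $N\geq2K+1$ and $\mu=2K-1$, then both codes are generalized RS codes, possibly extended, with the same evaluation points.
\item If $N\geq K^2$ and the two generator matrices are independent and uniformly random, then with probability $1-O_{N,K}(1/q)$ they define MDS codes with $\mu=K^2$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
The opening claim follows from Example \ref{ex:RS} and Lemma \ref{lem:2K}.

Write $\phi_i(a)=\langle x_i,a\rangle$ and $\psi_i(b)=\langle y_i,b\rangle$. A set $\cG$ is bilinearly multiplicative exactly when $\mathbf I_K\in\operatorname{span}\{x_iy_i^{\mathsf T}:i\in\cG\}$. Let $d$ be the dimension of the span of all $N$ matrices $x_iy_i^{\mathsf T}$. It equals the dimension of the Schur product code, which is spanned by the coordinatewise products of codewords. If $\mub<\infty$, then $\mathbf I_K$ and some $d-1$ of these matrices form a basis of the span. The corresponding $d-1$ servers are not bilinearly multiplicative. With Theorem \ref{thm:lin}, this gives $\mu=\mub\geq d$ in all cases.

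By \cite[Theorems 2.5 and 4.2]{MZ}, two linear MDS codes of dimension $K\geq2$ have $d\geq\min\{N,2K-1\}$. Moreover, if $d=2K-1\leq N-2$, they are generalized, possibly extended, RS codes with a common sequence of evaluation points. This proves the first item.

Rank-one matrices span $\F^{K\times K}$. So the determinant of any $K^2$ of the vectorized matrices $x_iy_i^{\mathsf T}$ is a nonzero polynomial in the generator entries. By the Schwartz-Zippel lemma, with the stated probability all these determinants and all MDS minors are nonzero. Then $\mub\leq K^2=d$, which proves the second item.
\end{IEEEproof}

\subsection{Comparison with Previous FPMM Strategies}
Table \ref{tab} compares recovery thresholds under bounded download. For RS storage, Theorem \ref{thm:main} shows that the threshold $2K-1+T$, available from \cite{FGHK,RK}, cannot be lowered by any choice of queries, responses or fixed MDS code. For generic scalar codes in large characteristic, the term $2K-1$ becomes $K^2$. The use of RS codes in \cite{ZLL} therefore cannot be replaced by the MDS property alone.

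\begin{table}[htbp]
\centering
\caption{Recovery thresholds with bounded download, where $T=\max\{T_{\bA},T_{\bB}\}$.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Storage & Strategy & Recovery threshold\\ \hline
RS codes \eqref{eq:RS} & Main strategy of \cite{ZLL} & $4K+T_{\bA}+T_{\bB}-3$\\ \hline
RS codes \eqref{eq:RS} & Baseline strategy of \cite{ZLL} & $3K+T-2$\\ \hline
RS codes \eqref{eq:RS} & Optimal & $2K-1+T$\\ \hline
Generic scalar codes under \eqref{eq:H}, $N\geq K^2$ & Optimal & $K^2+T$\\ \hline
Any fixed pair of MDS codes & Optimal & $\mu+T$\\ \hline
\end{tabular}
\end{table}

The main strategy of \cite{ZLL} needs only one matrix multiplication per server. Our strategy processes every pair of library matrices, and its download constant can be very large. The strategy of \cite{ZLL} remains preferable when enough servers respond.

\section{Conclusion}
We determined the optimal recovery threshold of one-round, zero-error FPMM with bounded download, for every fixed pair of MDS codes with $K\geq2$ and $N\geq2K-1$ applied along the inner dimension. Privacy costs exactly $\max\{T_{\bA},T_{\bB}\}$ servers, and the rest of the threshold is an invariant of the codes. For linear codes in large odd characteristic this invariant is given by the Schur product condition, while in characteristic two it can be smaller.

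Two questions remain. The general converse shows that the download is unbounded for $P<\mu$, but we proved linear growth only under \eqref{eq:H}. We also do not know $\mu$ for generic codes in small characteristic.

\end{document}
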